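# LIPSCHITZ PROJECTIONS ONTO NEARLY CONVEX SETS IN HILBERT SPACES: THE SQUARE DINI THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much near convexity is needed to project onto a closed subset of a Hilbert space in a Lipschitz way. Let $\omega$ be a modulus of continuity with $\omega(t)/t$ nonincreasing. A set is called $\omega$-convex if its chords of length $t$ lie within $O(t\omega(t))$ of its tangent cones. It is shown that all closed $\omega$-convex sets in Hilbert spaces are local Lipschitz retracts if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$. In that case the retraction can be chosen almost nonexpansive, asymptotically nearest, and directionally differentiable at the points of the set. The same condition is necessary and sufficient for a Lipschitz implicit function theorem for all Robinson-regular systems $g(x,y)\in K$ of class $C^{1,\omega}$, with variables in Hilbert spaces and values in a Banach space. In particular, there is a regular $C^1$ constraint system in $\ell_2$ whose feasible set is not a Lipschitz retract near any of its points.

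**Key words.** metric projection, nearly convex set, Lipschitz retraction, directional differentiability, implicit function, Dini condition

**AMS subject classifications.** 41A65, 46C05, 49J53, 52A30, 54C15

## 1. Introduction.

Let $S$ be a closed subset of a real Hilbert space $X$, with distance function $d_S$ and contingent cones $T_S(x)$. For convex $S$ the metric projection $P_S$ is nonexpansive, and its directional derivative at $x\in S$ is the projection onto $T_S(x)$ (Zarantonello [23]). Shapiro [20] asked how far such properties extend to nonconvex sets. He measured nonconvexity by the distance from chords to tangent cones, and we do the same with a general modulus.

By a *modulus* we mean a nondecreasing function $\omega$ on $[0,\infty)$, positive on $(0,\infty)$, such that $\omega(0)=\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing. The set $S$ is *$\omega$-convex at* $x_0\in S$ if, for some constant $c$ and some neighborhood $N$ of $x_0$,

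$$\operatorname{dist}(y-x,T_S(x))\le c\,\|y-x\|\,\omega(\|y-x\|),\qquad x,y\in S\cap N. \tag{1.1}$$

For $\omega(t)=t^{m-1}$, $1<m\le2$, this is the $O(m)$-convexity of [20]. For any $\omega$ it implies $o(1)$-convexity, the "near convexity" of [21]; see [4] for the related subsmooth sets.

The main examples are the feasible sets

$$S=\{x\in X:g(x)\in K\}. \tag{1.2}$$

Here $K$ is a closed convex cone in a Banach space $Y$, and $g:X\to Y$ is of class $C^{1,\omega}$, that is, $\|Dg(x)-Dg(x')\|\le c\,\omega(\|x-x'\|)$ locally. The system is *regular* at $x_0\in S$ if Robinson's condition holds:

$$0\in\operatorname{int}\{g(x_0)+Dg(x_0)X-K\}. \tag{1.3}$$

Shapiro proved that $P_S$ exists and is Lipschitz near a point of $O(2)$-convexity. Poliquin, Rockafellar and Thibault [16] identified $O(2)$-convexity with prox-regularity, the local Hilbert space form of Federer's positive reach [11]. They also showed that it is necessary for $P_S$ to be locally single valued and continuous. Exact nearest points therefore cannot serve on the rest of the scale (1.1). For instance, if $1<m<2$, then the points $(0,t)$, $t>0$, have more than one nearest point in the $O(m)$-convex set $\{(s,t):t\le|s|^m\}$.

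Continuous retractions and continuous near-best approximations exist much more generally; see [15], [18] and the survey [1]. Sensitivity analysis, however, calls for Lipschitz maps, and we determine the moduli for which these always exist.

Let $U$ be a neighborhood of $x_0$. A map $P:U\to S$ is a *local retraction* if it fixes $S\cap U$. We call it an *asymptotic projection* if

$$\|x-P(x)\|\le d_S(x)+E(d_S(x)),\qquad x\in U, \tag{1.4}$$

for a function $E$ with $E(0)=0$ and $E(t)=o(t)$ as $t\downarrow0$. Every asymptotic projection is a local retraction. A set-valued map $F$ has the *Aubin property* at a point $(x_0,y_0)$ of its graph if, for some $L$, we have $\operatorname{dist}(y,F(x'))\le L\|x-x'\|$ whenever $y\in F(x)$ and $(x,x',y)$ is close to $(x_0,x_0,y_0)$.

**THEOREM 1.1.** *For a modulus $\omega$ the following statements are equivalent. In* (ii)–(v), *$X$ and $Z$ range over all Hilbert spaces, and $K$ over all closed convex cones in all Banach spaces $Y$.*

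(i) *The square Dini condition holds:*

$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty. \tag{1.5}$$

(ii) *If a closed set $S\subset X$ is $\omega$-convex at $x_0$ and $\epsilon>0$, then there is a $(1+\epsilon)$-Lipschitz asymptotic projection onto $S$ near $x_0$.*

(iii) *If a system* (1.2) *of class $C^{1,\omega}$ is regular at $x_0$, then there is a Lipschitz local retraction onto its feasible set near $x_0$.*

(iv) *If $F:X\rightrightarrows Z$ has the Aubin property at $(x_0,y_0)$, and its graph is closed and $\omega$-convex there, then $F$ has a Lipschitz selection $f$ near $x_0$ with $f(x_0)=y_0$.*

(v) *If $g:X\times Z\to Y$ is of class $C^{1,\omega}$ and the system $g(x_0,\cdot)\in K$ is regular at $y_0$, then there is a Lipschitz map $f$ near $x_0$ with $f(x_0)=y_0$ and $g(x,f(x))\in K$.*

Thus (ii)–(v) hold on the whole scale $\omega(t)=t^{m-1}$, $1<m\le2$. If $\omega(t)=(\log1/t)^{-\beta}$ near $0$, they hold exactly when $\beta>1/2$.

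Sufficiency of (1.5) is proved in §§2 and 4. In §3 we show that asymptotic projections obey Zarantonello's formula. Necessity, proved in §5, is the harder part. It cannot be seen on manifolds, because a $C^1$ submanifold is a local Lipschitz retract whatever the modulus of its derivative. Our example is infinite dimensional and its constraints take values in a reflexive Banach space. We do not claim necessity in finite dimensions or for Hilbert spaces $Y$.

We write $B(x,r)$ for closed balls and $(\cdot,\cdot)$ for inner products. Two classical results will be used repeatedly. The points that have a nearest point in $S$ are dense in $X$ (Stechkin and Edelstein; see [9]). A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space (Kirszbraun; see [6, Chap. 1]). The familiar device of adding orthogonal coordinates gives a version of the second result with errors.

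**LEMMA 1.2.** *Let $X,Z$ be Hilbert spaces, $M\subset X$ and $\lambda,\mu\ge0$. Suppose that $p:M\to Z$, $a:M\to X$ and $\eta:M\to[0,\infty)$ satisfy*

$$\|p(x)-p(x')\|^2\le\|\lambda(x-x')+a(x)-a(x')\|^2+\mu^2\|x-x'\|^2+\eta(x)^2+\eta(x')^2$$

*for distinct $x,x'\in M$. Then there is a $(\lambda^2+\mu^2)^{1/2}$-Lipschitz map $\Phi:X\to Z$ with $\|\Phi(x)-p(x)\|\le\|a(x)\|+\eta(x)$ on $M$.*

*Proof.* Let $(e_x)$ be the unit vectors of $\ell_2(M)$. The map $(\lambda x+a(x),\mu x,\eta(x)e_x)\mapsto p(x)$ is well defined and nonexpansive on a subset of $X\times X\times\ell_2(M)$. Extend it, and let $\Phi(x)$ be the value at $(\lambda x,\mu x,0)$. □

## 2. Existence of Lipschitz projections.

Suppose that $S$ is $\omega$-convex at $x_0$. Replacing $\omega$ by $c\omega$, we may assume that (1.1) holds with $c=1$ and $N=B(x_0,\rho)$. If $p\in N$ is a nearest point in $S$ to $x$, then $x-p$ is polar to $T_S(p)$. Hence

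$$(x-p,\,p'-p)\le d_S(x)\,\|p'-p\|\,\omega(\|p'-p\|),\qquad p'\in S\cap N. \tag{2.1}$$

The next lemma divides the distance to $S$ by four. Its cost in the Lipschitz constant is quadratic in $\omega$.

**LEMMA 2.1.** *Let $r>0$ and $\omega(r)\le1/12$. There are a map $\Phi_r:X\to X$ with Lipschitz constant at most $\exp(50\,\omega(r)^2)$ and a function $E_r$, with $0\le E_r(t)\le t/4$ and $E_r(t)=o(t)$, such that*

$$d_S(\Phi_r(x))\le E_r(d_S(x)),\qquad\|\Phi_r(x)-x\|\le d_S(x)+E_r(d_S(x)) \tag{2.2}$$

*on the set $W_r=\{x:\|x-x_0\|<\rho/2,\ d_S(x)<r\omega(r)\}$.*

*Proof.* Put $\kappa=25\,\omega(r)^2$ and define $\eta\ge0$ by

$$\eta(t)^2=\sup_{s\ge0}\{2ts\,\omega(s)-\kappa s^2\},\qquad0\le t<r\omega(r).$$

Let $0<b\le r$ and $t\le\kappa b/(2\omega(b))$. For $s>b$ the expression in braces is nonpositive, because $\omega(s)\le s\,\omega(b)/b$. For $s\le b$ it is at most $t^2\omega(b)^2/\kappa$. Thus

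$$\eta(t)\le\frac{\omega(b)}{5\,\omega(r)}\,t\qquad\text{if }\ t\le\frac{\kappa b}{2\omega(b)}. \tag{2.3}$$

Taking $b=r$ gives $\eta(t)\le t/5$ throughout, and taking $b$ small gives $\eta(t)=o(t)$. Since $\eta^2$ is also convex, $\eta$ is continuous.

Let $M$ be the dense subset of $W_r$ formed by the points that have a nearest point, and choose one, $p(x)$, for each $x\in M$. Then $\|p(x)-x_0\|\le2\|x-x_0\|<\rho$. For $x,x'\in M$ put $s=\|p(x)-p(x')\|$. Adding the inequalities (2.1) for $x$ and $x'$ gives

$$s^2\le(x-x',p(x)-p(x'))+(d_S(x)+d_S(x'))\,s\,\omega(s).$$

The inner product is at most $(\|x-x'\|^2+s^2)/2$, and therefore

$$(1-2\kappa)s^2\le\|x-x'\|^2+\eta(d_S(x))^2+\eta(d_S(x'))^2.$$

Since $2\kappa\le50/144$, the number $\lambda=(1-2\kappa)^{-1/2}$ is at most $\min\{5/4,e^{2\kappa}\}$. Put $E_r=\lambda\eta$. Lemma 1.2 yields a $\lambda$-Lipschitz map $\Phi_r$ with $\|\Phi_r(x)-p(x)\|\le E_r(d_S(x))$ on $M$. So (2.2) holds on $M$, and by continuity on $W_r$. □

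**THEOREM 2.2.** *Let $S$ be $\omega$-convex at $x_0$. Then near $x_0$ there is an asymptotic projection onto $S$ that is Hölder continuous with every exponent less than one. If* (1.5) *holds and $\epsilon>0$, then the neighborhood and the projection can be chosen so that the latter is $(1+\epsilon)$-Lipschitz.*

*Proof.* Take $r>0$ with $\omega(r)\le1/12$, and put $r_k=2^{-k}r$ and $\delta_k=r_k\omega(r_k)$. The definition of a modulus gives

$$\frac{\delta_k}4\le\delta_{k+1}\le\frac{\delta_k}2,\qquad\sum_{k\ge0}\omega(r_k)^2\le\frac1{\log2}\int_0^{2r}\frac{\omega(t)^2}t\,dt. \tag{2.4}$$

Let $U$ be the open ball about $x_0$ of radius $\min\{\delta_0,\rho/6,1/2\}$. Let $P_0$ be the identity and $P_{k+1}=\Phi_{r_k}\circ P_k$. By (2.2) and induction, every $x\in U$ satisfies

$$P_k(x)\in W_{r_k},\qquad d_S(P_k(x))\le4^{-k}d_S(x),\qquad\|P_{k+1}(x)-P_k(x)\|\le\tfrac54d_S(P_k(x)).$$

Indeed, the steps add up to at most $\frac53d_S(x)$, so the iterates stay at distance less than $\rho/2$ from $x_0$. Hence $P_k(x)$ converges to a point $P(x)\in S$, and

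$$\|P(x)-P_k(x)\|\le\tfrac53d_S(P_k(x)). \tag{2.5}$$

Using this with $k=1$, we obtain (1.4) with $E=\frac83E_r$.

The Lipschitz constant of $P_k$ is at most $\Lambda_k=\exp(50\sum_{i<k}\omega(r_i)^2)$. Under (1.5) it follows from (2.4) that $\sup_k\Lambda_k\le1+\epsilon$ when $r$ is small. This proves the second assertion.

In general $\Lambda_k=O(4^{\theta k})$ for every $\theta>0$. If $4^{-k-1}<\|x-x'\|\le4^{-k}$, then (2.5) gives $\|P(x)-P(x')\|\le(\Lambda_k+2)4^{-k}$. This proves the first assertion. □

*Remarks.* If (1.1) holds on all of $S$, the same proof defines $P$ on the whole tube $\{d_S<\delta_0\}$. For an $O(m)$-convex set with $1<m<2$, (2.3) gives

$$\|x-P(x)\|\le d_S(x)+O\big(d_S(x)^{1/(2-m)}\big).$$

For $m=2$ it gives $\eta=0$, so that $P$ is the metric projection of [20, Thm. 2.2]. Composing $P$ with Kirszbraun extensions also yields an extension theorem. Under (1.5), an $L$-Lipschitz map from a subset of a Hilbert space into a sufficiently small neighborhood of $x_0$ in $S$ extends to a $(1+\epsilon)L$-Lipschitz map of the whole space into $S$.

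For a $C^1$ system (1.2) that is regular at $x_0$, it is shown in [20, (2.15)] that

$$\operatorname{dist}(y-x,T_S(x))\le c\,\|g(y)-g(x)-Dg(x)(y-x)\| \tag{2.6}$$

for $x,y\in S$ near $x_0$. If $g$ is of class $C^{1,\omega}$, then $S$ is therefore $\omega$-convex at $x_0$. We have proved (i)⇒(ii)⇒(iii) in Theorem 1.1.

## 3. Directional differentiability at boundary points.

Asymptotic projections have the same first-order behavior as projections onto convex sets. The following theorem adapts [20, Thm. 3.1] and does not require (1.5).

**THEOREM 3.1.** *Let $S$ be $\omega$-convex at $x_0$, and let $P$ be an asymptotic projection near $x_0$. For every $x\in S$ close to $x_0$ the cone $T=T_S(x)$ is convex, and*

$$\lim_{t\downarrow0,\ h'\to h}\frac{P(x+th')-x}t=P_T(h),\qquad h\in X.$$

*Proof.* Let $v=\lim t_n^{-1}(y_n-x)\in T$, where $y_n\in S$ and $t_n\downarrow0$. For large $n$ and $x'\in S$ near $x$, (1.1) gives

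$$\operatorname{dist}(v,T_S(x'))\le\|v-t_n^{-1}(y_n-x')\|+c\,t_n^{-1}\|y_n-x'\|\,\omega(\|y_n-x'\|).$$

Letting $x'\to x$ and then $n\to\infty$, we see that $T_S(\cdot)$ is lower semicontinuous at $x$. For closed subsets of Banach spaces this implies that $T$ equals the Clarke tangent cone [3, Thm. 4.1.8]. In particular, $T$ is convex and $d_S(x+tv)=o(t)$ for $v\in T$.

Let $q=t^{-1}(P(x+th')-x)$. Applying the last property to $v=P_T(h)$ and using (1.4), we get $\limsup\|h-q\|\le\operatorname{dist}(h,T)$. So $q$ stays bounded, and (1.1) shows that $\bar q=P_T(q)$ satisfies $q-\bar q\to0$. Convexity of $T$ now gives

$$\|\bar q-P_T(h)\|^2\le\|h-\bar q\|^2-\operatorname{dist}(h,T)^2\to0.\qquad\square$$

## 4. Lipschitz selections and implicit functions.

A retraction onto the graph of a set-valued map moves both coordinates, so it does not directly produce a selection. The term $a(x)$ in Lemma 1.2 will absorb the motion of the first coordinate.

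**THEOREM 4.1.** *Suppose that* (1.5) *holds. Let $X,Z$ be Hilbert spaces, and let $F:X\rightrightarrows Z$ have the Aubin property at $(x_0,y_0)$ and a closed graph $S$ that is $\omega$-convex there. Then $F$ has a Lipschitz selection $f$ near $x_0$ with $f(x_0)=y_0$.*

*Proof.* Take $(x_0,y_0)=(0,0)$. Multiply the norm of $X$ by a constant so that the Aubin property holds with $L=1/32$. This preserves $\omega$-convexity, since $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. After multiplying $\omega$ by a constant, we may assume that (2.1) and the Aubin inequality hold whenever the points $p,p'$, respectively $(x,y)$ and $x'$, have norm less than $\rho$.

We first describe one step of an iteration. Let $\omega(r)\le2^{-12}$ and $\delta=r\omega(r)\le\sigma\le\rho/6$. Let $f:B(0,\sigma)\to Z$ be $\lambda$-Lipschitz, where $1\le\lambda\le2$, with $f(0)=0$ and $d_S(x,f(x))\le\delta$ for all $x$. We construct a map $\tilde f$ on the same ball such that

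$$\tilde f(0)=0,\quad\|\tilde f(x)-f(x)\|\le3\delta,\quad d_S(x,\tilde f(x))\le\frac\delta4,\quad\operatorname{Lip}(\tilde f)^2\le\lambda^2+2^{15}\omega(r)^2. \tag{4.1}$$

Fix a small $\theta>0$. For each $x$ choose a point $z(x)$ within $\theta$ of $(x,f(x))$ that has a nearest point $p(x)=(\xi(x),y(x))$ in $S$, taking $z(0)=p(0)=0$. Put

$$n(x)=(\alpha(x),\nu(x))=(x,f(x))-p(x).$$

For $\theta\le\delta/2$ we have $\|n(x)\|\le2\delta$ and $\|p(x)\|\le5\sigma<\rho$.

Write $z-p=(\alpha',\nu')$. For a unit vector $h$ and small $t>0$ there is a point $p_t=(\xi+th,y_t)\in S$ with $\|y_t-y\|\le t/32+t^2$. Since $2(z-p,p_t-p)\le\|p_t-p\|^2$, letting $t\downarrow0$ gives $\|\alpha'\|\le\|\nu'\|/32$. Together with (2.1), this shows that for $\theta$ small enough, independently of $x$ and $x'$,

$$\|\alpha(x)\|\le\frac\delta{16},\qquad(n(x),p(x')-p(x))\le\delta s\,\omega(s)+\frac{\delta^2}{1024}, \tag{4.2}$$

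where $s=\|p(x)-p(x')\|\le2\rho$.

Let $\Delta$ denote the value at $x$ minus the value at $x'$. Adding (4.2) to its symmetric counterpart, we obtain

$$(\Delta\alpha,\Delta\xi)+(\Delta\nu,\Delta y)\ge-2\delta s\,\omega(s)-\delta^2/512.$$

Moreover, $\|\Delta y\|^2+2(\Delta\nu,\Delta y)\le\|\Delta f\|^2\le\lambda^2\|\Delta x\|^2$ and $(\Delta\alpha,\Delta\xi)\le(\Delta\alpha,\Delta x)$. Consequently,

$$\|\Delta y\|^2\le\|\lambda\Delta x+\lambda^{-1}\Delta\alpha\|^2+4\delta s\,\omega(s)+\delta^2/256.$$

We have $4\delta s\,\omega(s)\le\delta^2/256+1024\,\omega(r)^2s^2$. For $s\le r$ this follows from $\omega(s)\le\omega(r)$, and for $s>r$ from $\omega(s)\le s\,\omega(r)/r$. Also $s\le3\|\Delta x\|+4\delta$, so that $s^2\le18\|\Delta x\|^2+32\delta^2$. Hence

$$\|\Delta y\|^2\le\|\lambda\Delta x+\lambda^{-1}\Delta\alpha\|^2+2^{15}\omega(r)^2\|\Delta x\|^2+(\delta/8)^2.$$

Apply Lemma 1.2 to the map $y$, with $a=\alpha/\lambda$, $\eta(0)=0$ and $\eta(x)=\delta/8$ for $x\ne0$. The resulting map $\tilde f$ satisfies $\tilde f(0)=0$ and $\|\tilde f(x)-y(x)\|\le3\delta/16$, and (4.1) follows.

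Now let $r_k,\delta_k$ be as in (2.4). Choose $r$ so small that $\omega(r)\le2^{-12}$, $\delta_0\le\rho/6$ and $2^{15}\sum_k\omega(r_k)^2\le3$. Start from $\sigma=\delta_0$, $f_0=0$ and $\lambda=1$, and apply the step with $r_0,r_1,\ldots$ in turn. We obtain uniformly convergent $2$-Lipschitz maps $f_k$ with $f_k(0)=0$ and $d_S(x,f_k(x))\le\delta_k$. Their limit is the required selection. □

In the situation of Theorem 1.1(v), put $F(x)=\{y:g(x,y)\in K\}$. Robinson's stability theorem [19] gives $\operatorname{dist}(y,F(x))\le c\operatorname{dist}(g(x,y),K)$ near $(x_0,y_0)$, and hence the Aubin property. The graph of $F$ is $\omega$-convex at $(x_0,y_0)$ by (2.6). This proves (i)⇒(iv)⇒(v).

## 5. Necessity of the square Dini condition.

The following theorem shows that each of (iii) and (v) implies (i). It thus completes the proof of Theorem 1.1.

**THEOREM 5.1.** *Let $\omega$ be a modulus for which* (1.5) *fails. There are separable Hilbert spaces $X,Z$, a separable reflexive Banach space $Y$, a closed convex cone $K\subset Z\times Y$ and a map $Q:X\to Y$ of class $C^{1,\omega}$ such that the system*

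$$g(x,y)=(y,Q(x))\in K$$

*has the following properties.*

(i) *For every $x$ it has a solution $y$, and it is regular with respect to $y$ at every solution.*

(ii) *Its feasible set $S\subset X\times Z$ admits no Lipschitz local retraction near any of its points.*

(iii) *It has no Lipschitz solution $y=f(x)$ on any nonempty open subset of $X$.*

We place a finite graph in $X$ and impose one family of constraints for each dyadic scale $t$. Each family forces a solution to spend a definite amount of Dirichlet energy on the graph, and these amounts add up like $\sum\omega(t)^2$. A retraction might try to avoid the constraints by moving the graph. This will be prevented by the spectral gap of the cubic tree. Below, $C$ denotes absolute constants.

Let $\gamma$ be a large even integer, and let $G$ be a finite cubic graph of girth at least $\gamma$, which exists by [10]. Fix a vertex $o$ of $G$, and write $+$ for the symmetric difference of sets. Let $V$ be the family of edge sets $v$ of $G$ whose vertices of odd degree form the set $\{o\}+\{\pi(v)\}$ for some vertex $\pi(v)$. Join $v$ to $v+\{b\}$ for each of the three edges $b$ at $\pi(v)$. This defines a finite cubic graph $\Gamma$ on $V$, the mod 2 homology cover used in [2]. Put $d(v,w)=|v+w|$. We need two properties.

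(G1) *If $d(v,w)<\gamma$, then $d(v,w)$ is the distance in $\Gamma$. Moreover, at most one neighbor $v'$ of $v$ has $d(v',w)=d(v,w)-1$, and the others have $d(v',w)=d(v,w)+1$.*

Indeed, $v+w$ is then a forest with at most two vertices of odd degree. So it is a simple path, possibly empty, from $\pi(v)$ to $\pi(w)$, and both assertions follow.

(G2) *A ball in $\Gamma$ of radius less than $\gamma/4$ induces a tree, on which $d$ is the path metric.*

Indeed, $\pi$ takes a cycle of $\Gamma$ to a closed walk without immediate reversals. So $\Gamma$ has girth at least $\gamma$, and (G1) applies.

For $r>0$ take two unit vectors in the plane with inner product $e^{-1/r^2}$. Form their tensor product over the edges of $G$, using the first vector on $v$ and the second off $v$. This gives unit vectors $\varphi_r(v)$ in a Euclidean space $H_r$ with

$$(\varphi_r(v),\varphi_r(w))=e^{-d(v,w)/r^2}. \tag{5.1}$$

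For maps $f,h$ from $V$ into a Euclidean space, let $\langle f,h\rangle$ be the mean of $(f(v),h(v))$ over $V$. Let $A$ be the self-adjoint operator of averaging over the three neighbors. The energy $\mathcal E(f)=\langle f-Af,f\rangle$ is half the mean of $\|f(v)-f(v')\|^2$ over the edges of $\Gamma$.

**LEMMA 5.2.** *For $r\ge2$ and $f:V\to H_r$,*

$$\langle\varphi_r,f\rangle\le\sqrt6\,r\,\mathcal E(f)^{1/2}+e^{-\gamma/(12r^2)}\langle f,f\rangle^{1/2}.$$

*Proof.* Put $\varphi=\varphi_r$, $\epsilon=r^{-2}\le1/4$ and $c_i=\langle A^i\varphi,\varphi\rangle$. Then $c_i$ is the expectation of $e^{-\epsilon d(v_0,v_i)}$ for the simple random walk $(v_i)$ with uniformly distributed $v_0$. By (G1), for $i<\gamma$,

$$0<c_{i+1}\le\tfrac13(e^\epsilon+2e^{-\epsilon})c_i\le(1-\epsilon/6)c_i.$$

Let $m=\gamma/2$ and $h=\sum_{i<m}A^i\varphi$. Then $\varphi=(I-A)h+A^m\varphi$, and

$$\mathcal E(h)=\sum_{i<m}(c_i-c_{m+i})\le6r^2,\qquad\langle A^m\varphi,A^m\varphi\rangle=c_\gamma\le e^{-\gamma/(6r^2)}.$$

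The Cauchy–Schwarz inequalities for $\mathcal E$ and for $\langle\cdot,\cdot\rangle$ complete the proof. □

Now fix $R\ge2$ and assume that $\gamma>8R^2+8$. Put $u(v)=R\varphi_R(v)$ and $\bar d=\min\{d,R^2\}$. The function $\bar d$ is a metric, and (5.1) gives

$$\bar d(v,w)\le\|u(v)-u(w)\|^2\le2d(v,w). \tag{5.2}$$

The next lemma shows that after a Lipschitz perturbation of $u$, even one comparable in size to the diameter of $u(V)$, half of the vertices can still be recognized.

**LEMMA 5.3.** *Let $L\ge1$. Suppose that $h:V\to H_R$ satisfies $\|h(v)\|\le R/16$ for all $v$, and $\|h(v)-h(v')\|\le L$ for adjacent $v,v'$. Then at least half of the vertices $v$ satisfy*

$$(h(v),u(w)-u(v))\le\tfrac14\|u(w)-u(v)\|^2+576L^2\qquad\text{for all }w\in V. \tag{5.3}$$

*Proof.* For an edge $b=\{w,w'\}$ of $\Gamma$ and $z\in H_R$, put $c_b(z)=|(z,u(w)-u(w'))|$.

Consider a ball in $\Gamma$ of radius $2R^2+2$, which is a tree by (G2). For an edge $b=\{w^-,w\}$ of this tree, with $w^-$ closer to the center, let

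$$\zeta_b=u(w)-e^{-1/R^2}u(w^-).$$

By (5.1), $\zeta_b$ is orthogonal to $u(w')$ whenever the tree path from $w$ to $w'$ passes through $w^-$. This applies to both ends of any other edge that is no farther from the center than $b$. So the vectors $\zeta_b$ are pairwise orthogonal. Also $\|\zeta_b\|^2\le2$, and $u(w)-u(w^-)$ is within $1/R$ of $\zeta_b$. Therefore, for every set $J$ of edges of the ball,

$$\Big(\sum_{b\in J}c_b(z)^2\Big)^{1/2}\le\Big(\sqrt2+\frac{|J|^{1/2}}R\Big)\|z\|. \tag{5.4}$$

In particular, if $\|z\|\le R/16$, then at most $2R^2$ edges of the ball have $c_b(z)>1/8$.

Let $\operatorname{dist}_\Gamma(v,b)$ be the graph distance from $v$ to the nearer end of $b$, and define

$$\chi_b(v)=\min\{1,(2-R^{-2}\operatorname{dist}_\Gamma(v,b))_+\},\qquad f_b(v)=\chi_b(v)\,\big(c_b(h(v))-\tfrac18\big)_+.$$

Let $v,v'$ be adjacent. The edges $b$ for which $f_b(v)$ or $f_b(v')$ is nonzero lie in the ball of radius $2R^2+2$ about $v$, so there are at most $4R^2$ of them. Furthermore,

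$$|f_b(v)-f_b(v')|\le c_b(h(v)-h(v'))+R^{-2}c_b(h(v')).$$

By (5.4),

$$\sum_b|f_b(v)-f_b(v')|^2\le(2+\sqrt2)^2\Big(L+\frac1{16R}\Big)^2\le16L^2. \tag{5.5}$$

Each function $f=f_b$ is supported in an induced tree. Choose a root, and on each edge of this tree use the inequality $2f(v)f(v')\le f(v)^2/\sqrt2+\sqrt2f(v')^2$, where $v$ is the parent of $v'$. This gives the classical spectral gap estimate

$$\sum_{\{v,v'\}}(f(v)-f(v'))^2\ge(3-2\sqrt2)\sum_vf(v)^2\ge\frac16\sum_vf(v)^2,$$

where the first sum runs over the $3|V|/2$ edges of $\Gamma$. Summing over $b$ and using (5.5), we see that the mean of $\sum_bf_b(v)^2$ is at most $144L^2$. So $\sum_bf_b(v)^2\le288L^2$ for at least half of the vertices.

Let $v$ be such a vertex and $d=d(v,w)$. If $d\le R^2$, then $\chi_b(v)=1$ along the path from $v$ to $w$. Hence the left side of (5.3) is at most

$$d/8+(288L^2d)^{1/2}\le d/4+576L^2,$$

and (5.3) follows from (5.2). If $d>R^2$, then $\|u(w)-u(v)\|\ge R\ge16\|h(v)\|$, and (5.3) is immediate. □

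For $\mu>0$ consider the nonempty closed cells

$$B_v=\big\{x\in H_R:(x-u(v),u(w)-u(v))\le\tfrac14\|u(w)-u(v)\|^2+\tfrac18\mu^2\ \text{ for all }w\in V\big\}.$$

We need smooth functions that indicate which cell is close to a given point.

**LEMMA 5.4.** *There are differentiable functions $\beta_v$ on $H_R$, $v\in V$, whose gradients are $C$-Lipschitz and which satisfy $\beta_v\le2\mu^2$ on $B_v$. They can be chosen so that for every $x$ there are $v_x\in V$ and $\varrho(x)>0$ with*

$$\beta_v(x)\ge\bar d(v,v_x)+\varrho(x)^2,\qquad\|\nabla\beta_v(x)\|\le C\varrho(x)\qquad\text{for all }v\in V. \tag{5.6}$$

*Proof.* If $x\in B_v$ and $x'\in B_w$, then adding the defining inequalities gives

$$\tfrac12\|u(v)-u(w)\|^2\le\|x-x'\|\,\|u(v)-u(w)\|+\tfrac14\mu^2.$$

By (5.2) it follows that $\bar d(v,w)\le4\|x-x'\|^2+\mu^2$.

For arbitrary $x$ let $\rho_v(x)=\operatorname{dist}(x,B_v)$. Let $v_x$ minimize $\rho_v(x)$, and put $\varrho(x)^2=\rho_{v_x}(x)^2+\mu^2$. The preceding estimate implies

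$$\bar d(w,v_x)\le16\rho_w(x)^2+\mu^2,\qquad w\in V. \tag{5.7}$$

Following the regularization of Lasry and Lions [13], define

$$U_v(x)=\min_w\{\bar d(v,w)+17\rho_w(x)^2\},\qquad\beta_v(x)=2\mu^2+\sup_\xi\{U_v(\xi)-34\|x-\xi\|^2\}.$$

Since $\rho_w(\xi)^2\le2\rho_w(x)^2+2\|x-\xi\|^2$, we have

$$\beta_v(x)\le2\mu^2+\bar d(v,w)+34\rho_w(x)^2,\qquad w\in V. \tag{5.8}$$

This gives the bound on $B_v$. The first inequality in (5.6) follows from $\beta_v\ge2\mu^2+U_v$, (5.7) and the triangle inequality for $\bar d$.

The function $\beta_v+34\|\cdot\|^2$ is convex, being a supremum of affine functions. The function $U_v-17\|\cdot\|^2$ is concave, being an infimum of affine functions. Therefore

$$U_v(\xi)-34\|x-\xi\|^2-34\|x\|^2=\big(U_v(\xi)-17\|\xi\|^2\big)-17\|\xi-2x\|^2$$

is jointly concave, and so $\beta_v-34\|\cdot\|^2$ is concave. A function that is both semiconvex and semiconcave with these constants is differentiable, with a $68$-Lipschitz gradient (cf. [13]).

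Finally, let $\|z\|=\varrho(x)$. Use semiconvexity, (5.8) at $x+z$ with $w=v_x$, and the lower bound at $x$. We obtain

$$(\nabla\beta_v(x),z)\le\beta_v(x+z)-\beta_v(x)+34\varrho(x)^2\le171\varrho(x)^2.\qquad\square$$

The three lemmas combine into a finite-dimensional building block.

**LEMMA 5.5.** *Let $\Lambda\ge1$, $\tau>0$ and $a_0,\ldots,a_n\in[0,1]$, and put $t_k=2^{-k}\tau$. There are Euclidean spaces $X,Z$, a finite-dimensional normed space $Y$, a closed convex cone $K\subset Z\times Y$ and a $C^1$ map $q:X\to Y$ with the following properties.*

(a) *For every $p\in Y$ there is $y$ with $(y,p)\in K$ and $\|y\|\le\|p\|$.*

(b) *We have $\|q(x)\|\le4\tau$ and $\|Dq(x)\|\le C$. With $s=\|x-x'\|$,*

$$\|Dq(x)-Dq(x')\|^2\le C\Big(s^2\sum_{t_k\ge s}\frac{a_k^2}{t_k^2}+\max_{t_k<s}a_k^2\Big),$$

*where an empty sum or maximum is zero.*

(c) *Suppose that there are $\Lambda$-Lipschitz maps $\xi$ and $y$ from $B(0,64\Lambda\tau)\subset X$ into $X$ and $Z$, respectively, such that*

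$$(y(x),q(\xi(x)))\in K,\qquad\|\xi(x)-x\|\le4\Lambda\tau,\qquad\|y(x)\|\le1.$$

*Then $\sum_ka_k^2\le49\Lambda^2$.*

*Proof.* Put

$$\ell=\frac{t_n}{500\Lambda},\qquad r_k=\frac{t_k}\ell,\qquad R=64\Lambda r_0,\qquad\mu=\frac{r_n}2=250\Lambda.$$

Carry out the preceding construction with an even $\gamma>8R^2+8$ so large that $e^{-\gamma/(12R^2)}\le\ell$. Write $\varphi_k$ for $\varphi_{r_k}$. Let $Y_k$ be $\mathbb R^V$ with the norm

$$\|p\|_k=\min\{\|y\|:y\in H_{r_k},\ (\varphi_k(v),y)\ge|p_v|\text{ for all }v\}.$$

This expression is finite because the kernel (5.1) is positive. It is homogeneous and subadditive, and it dominates $\max_v|p_v|$. Taking for $y$ a multiple of $\varphi_k(w)$, we see that

$$\|p\|_k\le e\max_v|p_v|\qquad\text{if }p\text{ is supported in }\{v:d(v,w)\le r_k^2\}. \tag{5.9}$$

Let $X=H_R$. Let $Z$ and $Y$ be the $\ell_2$-sums of the spaces $H_{r_k}$ and $Y_k$, respectively, and put

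$$K=\{(y,p):(\varphi_k(v),y_k)\ge p_{k,v}\text{ for all }k,v\}.$$

Property (a) follows from the definition of the norms. Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define $q=(q_k)$ by its components

$$q_{k,v}(x)=a_kt_k\,\psi\big(\beta_v(x/\ell)/r_k^2\big).$$

We verify (b). Let $\tilde x=x/\ell$. The function $q_{k,v}$ and its gradient vanish at $x$ unless $\beta_v(\tilde x)<r_k^2$. By (5.6), and since $r_k\le R$, this inequality forces $d(v,v_{\tilde x})<r_k^2$ and $\varrho(\tilde x)<r_k$. So (5.9) gives $\|q_k(x)\|_k\le et_k$, whence $\|q(x)\|\le4\tau$. In the same way,

$$\|Dq_k(x)\|\le Ca_k\frac{\varrho(\tilde x)}{r_k}\ \text{ if }r_k>\varrho(\tilde x),\qquad Dq_k(x)=0\ \text{ otherwise}.$$

Summing a geometric series, we obtain for every set $J$ of indices

$$\sum_{k\in J}\|Dq_k(x)\|^2\le C\max_{k\in J}a_k^2. \tag{5.10}$$

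The gradient of $q_{k,v}$ is locally Lipschitz. Almost everywhere its derivative equals

$$\frac{a_k}{t_k}\big(r_k^{-2}\psi''\,\nabla\beta_v\otimes\nabla\beta_v+\psi'\,D^2\beta_v\big).$$

This has norm at most $Ca_k/t_k$, because $\|\nabla\beta_v\|\le Cr_k$ wherever $\psi''\ne0$. Every vector in the range of $Dq_k(x)-Dq_k(x')$ is supported in the union of two sets of the kind appearing in (5.9). Hence $\|Dq_k(x)-Dq_k(x')\|\le Ca_ks/t_k$. Using this for $t_k\ge s$, and (5.10) for the other indices, proves (b).

To prove (c), note that $\|\ell u(v)\|=64\Lambda\tau$, and put

$$h(v)=\ell^{-1}\xi(\ell u(v))-u(v),\qquad f(v)=\ell^{-1}y(\ell u(v)).$$

Then $\|h(v)\|\le4\Lambda r_0=R/16$ and $\|f(v)\|\le1/\ell$. By (5.2), $h$ changes by at most $3\Lambda$ along an edge, and $\mathcal E(f)\le\Lambda^2$. Since $576(3\Lambda)^2\le\mu^2/8$, Lemma 5.3 shows that $u(v)+h(v)\in B_v$ for at least half of the vertices. The constraints imply that

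$$(\varphi_k(v),f_k(v))\ge a_kr_k\,\psi\big(\beta_v(u(v)+h(v))/r_k^2\big).$$

The right side is always nonnegative. It equals $a_kr_k$ at the vertices just mentioned, because $2\mu^2\le r_k^2/2$. Lemma 5.2 therefore gives

$$\tfrac12a_kr_k\le\langle\varphi_k,f_k\rangle\le\sqrt6\,r_k\,\mathcal E(f_k)^{1/2}+\ell\,\langle f_k,f_k\rangle^{1/2}.$$

Divide by $r_k\ge1$ and take the Euclidean norm with respect to $k$. We obtain $\frac12(\sum a_k^2)^{1/2}\le\sqrt6\,\Lambda+1\le\frac72\Lambda$. □

*Proof of Theorem 5.1.* For each integer $j\ge1$ choose $\tau_j>0$ with $64j\tau_j\le2^{-j}$ and $\omega(\tau_j)\le1$. With $t_k=2^{-k}\tau_j$, define $a_k\ge0$ by

$$a_k^2=\omega(t_k)^2-\tfrac14\omega(2t_k)^2.$$

The right side lies in $[0,1]$, since $\omega(2t)\le2\omega(t)$. Because (1.5) fails,

$$\sum_{k=0}^na_k^2\ge\frac34\sum_{k=0}^n\omega(t_k)^2-\frac14\omega(2\tau_j)^2\longrightarrow\infty.$$

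Choose $n$ so that the left side exceeds $49j^2$. Let $X_j,Z_j,Y_j,K_j,q_j$ be given by Lemma 5.5 with $\Lambda=j$ and $\tau=\tau_j$. For this block there are no maps $\xi,y$ as in (c).

The sum in (b) telescopes:

$$\sum_{t_k\ge s}\frac{a_k^2}{t_k^2}=\sum_{t_k\ge s}\Big(\frac{\omega(t_k)^2}{t_k^2}-\frac{\omega(2t_k)^2}{(2t_k)^2}\Big)\le\frac{\omega(s)^2}{s^2}.$$

Also $a_k\le\omega(s)$ when $t_k<s$. Thus $\|Dq_j(x)-Dq_j(x')\|\le C\omega(\|x-x'\|)$, uniformly in $j$.

Let $X,Z,Y$ be the $\ell_2$-sums of the spaces $X_j,Z_j,Y_j$. Put

$$K=\{(y,p):(y_j,p_j)\in K_j\text{ for all }j\},\qquad Q(x)=(q_j(x_j))_j.$$

The map $Q$ takes values in $Y$, since $\|q_j\|\le4\tau_j$. The operator $\bigoplus_jDq_j(x_j)$ is bounded, and the corresponding remainder at an increment $h$ has norm at most $C\|h\|\omega(\|h\|)$. So this operator is $DQ(x)$, and $Q$ is of class $C^{1,\omega}$.

By (a), every $p\in Y$ is the second component of an element of $K$. Hence the system is solvable for each $x$, and

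$$g(x,y)+D_yg(x,y)Z-K=Z\times Y.$$

This proves (i).

Suppose that $P$ is a Lipschitz local retraction onto $S$ near $z^0\in S$. The set $S$ consists of the square summable sequences with coordinates in $S_j=\{(x,y):(y,q_j(x))\in K_j\}$. For $z\in X_j\times Z_j$ with $\|z\|\le2^{1-j}$, replace the $j$th coordinate of $z^0$ by $z$, apply $P$, and let $P_j(z)$ be the $j$th coordinate of the result. Since $z^0_j\to0$, for large $j$ this defines a $j$-Lipschitz map of $B(0,2^{1-j})$ into $S_j$ that fixes the points of $S_j$ in this ball.

For $\|x\|\le64j\tau_j$ put $(\xi(x),y(x))=P_j(x,0)$. By (a) and (b), there is a point $(x,y')\in S_j$ with $\|y'\|\le4\tau_j$. It is fixed by $P_j$, so

$$\|(\xi(x),y(x))-(x,y')\|\le4j\tau_j.$$

Thus $\|\xi(x)-x\|\le4j\tau_j$ and $\|y(x)\|\le8j\tau_j\le1$. The maps $\xi,y$ are as in (c), a contradiction. This proves (ii).

Finally, suppose that $f$ is a Lipschitz solution near a point $x^0$. For $x\in X_j$ with $\|x\|\le64j\tau_j$, replace the $j$th coordinate of $x^0$ by $x$, apply $f$, and let $y(x)$ be the $j$th coordinate of the result. The modified points tend uniformly to $x^0$ as $j\to\infty$, and the coordinates of $f(x^0)$ tend to zero. So for large $j$ the map $y$ is well defined, $j$-Lipschitz and bounded by one. Together with $\xi(x)=x$ it is as in (c), again a contradiction. □

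*Remarks.* By (2.6), the set in Theorem 5.1 is $\omega$-convex at each of its points, and hence nearly convex in the sense of [21]. By Theorems 2.2 and 3.1 it has local asymptotic projections that are Hölder continuous with every exponent less than one and directionally differentiable at the points of the set. Of the properties considered here, it loses only Lipschitz continuity.

We close with a comparison with related work. Square summability over scales is known from the bi-Lipschitz parametrizations of Reifenberg flat sets by Toro [22] and David and Toro [7], and the composition of maps in §2 is of the same general kind. In that theory the obstruction is the growth of length along snowflake curves. In Theorem 5.1 the fibers of $S$ are convex and depend on $x$ in a Lipschitz way, and the obstruction is an energy inequality on graphs. The use of Markov chains in Lipschitz extension problems goes back to Ball [5].

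The absence of Lipschitz selectors on the space of closed bounded convex sets in infinite dimensions is classical [17]. Theorem 5.1(iii) concerns the far more restricted solution maps of regular smooth systems with a Hilbert space parameter. On the positive side, the selection theorems of [8] and [14] give continuous selections that are Lipschitz in a pointwise sense, at one point or on a dense set, while [12] treats maps with solidly smooth values. Theorem 4.1 gives a Lipschitz bound on a whole neighborhood, for values that need be neither convex nor solid.
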